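# Exact Average Consensus in n − 1 Steps on Connected Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ networked nodes holds a scalar or vector value, and repeatedly replaces it with a linear combination of its own value and those of its neighbors. The graph may be directed and may change arbitrarily at every step, but it is always strongly connected. We introduce the *elimination weights*, a randomized local rule that produces weights of both signs. We show that in exact arithmetic, with probability one, every node holds the exact average after $n-1$ steps. If every graph is $\kappa$-connected and $\kappa$ is known, then $\lceil (n-1)/\kappa\rceil$ steps suffice. Both counts are optimal. The nodes can be anonymous. They need a bound $\bar n\ge n$, their initial out-degrees, and $\bar n-1$ auxiliary numbers per message, whatever the dimension of the values. In contrast, averaging weights that are chosen online and are paracontracting in the Euclidean norm need order $n^2$ steps in the worst case to halve the error, whatever their signs.

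*Key words:* Average consensus; Finite-time convergence; Negative weights; Time-varying graphs.

## 1 Introduction

Let $\mathcal N=\{1,\dots,n\}$, $n\ge2$, be a set of nodes, where node $i$ starts with a value $x_i(0)\in\mathbf R^d$. At time $t=0,1,\dots$ the nodes communicate over a directed graph $\mathcal G(t)=(\mathcal N,\mathcal E(t))$ that is not known in advance. An edge $(j,i)$ means that $i$ receives the message of $j$, and $\mathcal N_i(t)=\{j\ne i\mid (j,i)\in\mathcal E(t)\}$ is the set of neighbors of $i$. An undirected edge counts as two directed edges. We study the linear iteration

$$x_i(t+1)=W_{ii}(t)x_i(t)+\sum_{j\in\mathcal N_i(t)}W_{ij}(t)x_j(t). \tag{1}$$

We ask how small $T$ can be if the weights are chosen as the graphs appear, and must achieve

$$x_i(T)=(1/n)\sum_{j=1}^n x_j(0),\qquad i=1,\dots,n. \tag{2}$$

Xiao, Boyd and Lall [24] showed that on undirected graphs the Metropolis weights give (2) in the limit, under a minimal connectivity assumption. Negative weights often speed up averaging on a fixed graph [23], and [24] closes by suggesting that the same may be true on time-varying graphs.

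The known rates for arbitrarily changing graphs are at best quadratic in $n$. On connected undirected graphs, lazy Metropolis weights and related rules reach relative error $\epsilon$ in $O(n^2\log(1/\epsilon))$ steps [16,17]. This order is optimal for a class of memoryless local rules [19]. Momentum gives linear time on a fixed graph [18], and acceleration is also possible on slowly varying graphs [4]. On time-varying directed graphs, the standard bounds for the push-sum method [11] are exponential in $n$ [15]. Finite-time linear schemes are known when the graph is fixed or the designer chooses the active edges; see, e.g., [22,7,8,21,10].

Linear time can be reached on changing graphs by collecting all the data. Flooding [12] uses messages of $nd$ numbers, and the history trees of [3] also carry every distinct input. Network coding [5] shortens the messages to $d+n$ numbers, but each node stores $nd$ numbers.

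In this paper we show that the iteration (1) itself achieves (2) with $T=n-1$ on every sequence of strongly connected graphs. This is the time a single message needs to cross a path. The weights are computed locally from auxiliary numbers that do not depend on the data. If $n$ is known to within a constant factor, messages and memory both have size $O(d+n)$. For scalar data this costs as much as flooding, while for $d\ge n$ it costs, up to a constant factor, as much as the Metropolis iteration. To our knowledge, no earlier published method averages in linear time with these resources on arbitrary connected time-varying graphs.

## 2 Elimination weights

Call a graph *$\kappa$-connected* if it has more than $\kappa$ nodes and remains strongly connected after any $\kappa-1$ nodes are deleted. Thus 1-connected means strongly connected. The nodes know $\kappa$ and a bound $\bar n\ge n$.

Along with the data, the network maintains $\bar n-1$ *probes* $v^1,\dots,v^{\bar n-1}\in\mathbf R^n$. Node $i$ holds the $i$th entry of each. To create them, node $i$ draws independent standard normal numbers $g_i^s$ and sends them in a preliminary exchange on $\mathcal G(0)$. It then sets

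$$v_i^s(0)=d_i^{\rm out}g_i^s-\sum_{j\in\mathcal N_i(0)}g_j^s, \tag{3}$$

where $d_i^{\rm out}$ is its out-degree in $\mathcal G(0)$. Each probe sums to zero. From then on the probes are updated by (1), with the same weights as the data.

We first give the rule for $\kappa=1$. At time $t$, node $i$ draws an independent standard normal number $r_{ij}$ for each neighbor $j$. Writing $v=v^{t+1}(t)$, it sets

$$W_{ij}(t)=\frac{r_{ij}\,v_i}{\sum_{l\in\mathcal N_i(t)}r_{il}\,(v_i-v_l)},\quad j\in\mathcal N_i(t),\qquad W_{ii}(t)=1-\sum_{j\in\mathcal N_i(t)}W_{ij}(t). \tag{4}$$

In words, the node picks a random direction toward its neighbors, and moves forward or backward along it until its entry of probe $t+1$ is zero.

For general $\kappa$, step $t$ removes the probes with indices in $I(t)=\{\kappa t+1,\dots,\kappa t+\kappa\}\cap\{1,\dots,\bar n-1\}$. Node $i$ draws independent standard normal numbers $r_{ij}^a$, $a=1,\dots,\kappa$, and solves

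$$v_i^s(t)+\sum_{a=1}^\kappa\theta_a\sum_{j\in\mathcal N_i(t)}r_{ij}^a\big(v_j^s(t)-v_i^s(t)\big)=0,\qquad s\in I(t), \tag{5}$$

for $\theta\in\mathbf R^\kappa$. It takes the least-norm solution, or $\theta=0$ if there is none. It then sets $W_{ij}(t)=\sum_a\theta_ar_{ij}^a$ and defines $W_{ii}(t)$ as in (4). This convention also covers a zero denominator in (4).

Every node sends one message to all its neighbors at each step. It needs no labels and no knowledge of the graph, apart from $d_i^{\rm out}$ in (3).

The idea is that $x(0)$ is its average plus a linear combination of the probes. The weights preserve constant vectors, so only the average remains once the probes are removed. The difficulty is that (5) may have no solution, for instance when a node and all its neighbors hold the same nonzero probe entry. Each step lowers the rank of the state, so such coincidences must be excluded for every possible future graph.

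Several ingredients have precedents. Running an auxiliary vector through the same iteration as the data is the device of push-sum [11]. Random local coefficients are used in network coding [9]. Removing known error components one at a time is the principle of the Neville-type extrapolation schemes of Håvie [6] and Brezinski [2], which correspond roughly to (4) on a fixed directed path.

## 3 Convergence

The weights act on each of the $d$ coordinates separately, so we take $d=1$. We write (1) as $x(t+1)=W(t)x(t)$ and put $\Phi(t)=W(t-1)\cdots W(0)$, with $\Phi(0)=I$. Let $\mathbf 1$ be the vector of ones, and $\mathbf 1^\perp$ the space of vectors with zero sum.

**Theorem 1** *Let $T=\lceil(n-1)/\kappa\rceil$. With probability one, the elimination weights satisfy*

$$\Phi(t)=(1/n)\mathbf 1\mathbf 1^T,\qquad t\ge T, \tag{6}$$

*simultaneously for all sequences of $\kappa$-connected graphs. In particular, (2) holds for every $x(0)$.*

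Some comments on the statement are in order.

- The exceptional null set does not depend on the graphs. They may therefore be chosen by an adversary who sees all the random numbers. If the nodes have labels, these numbers can be fixed once, which gives a deterministic rule.
- The matrices $W(t)$ are in general not symmetric and do not preserve the sum of the values. We show in §3.3 that bounded sum-preserving weights cannot achieve linear time.
- The theorem assumes exact arithmetic. A version with finitely many bits is given in §4.

The proof, in §3.2, shows that the rows of $\Phi(t)$ stay in general position while their span shrinks. We first isolate the step that uses connectivity.

### 3.1 Vectors in general position

Vectors in an $m$-dimensional space are in *general position* if every $m$ of them are linearly independent.

We use the fan form of Menger's theorem (see, e.g., [1]). Let $\mathcal G$ be $k$-connected, let $i$ be a node, and let $A$ be a set of at least $k$ nodes with $i\notin A$. Then there are $k$ directed paths from $A$ to $i$ that are disjoint except at $i$ and meet $A$ only in their first nodes.

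The next lemma is related to Lovász's work on cutting a family of subspaces by a generic hyperplane [14], and to the geometric characterization of connectivity in [13]. Here the cutting subspace must contain a prescribed vector $p_0$.

**Lemma 1** *Let $E$ be a vector space of dimension $m\le n$ over an infinite field, and let $p_0,p_1,\dots,p_n$ be in general position in $E$. Let $\mathcal G$ be a $k$-connected graph on $\mathcal N$ with neighbor sets $\mathcal N_i$, where $1\le k\le m-1$. Let $S\subset\{0,\dots,n\}$ have $m-k$ elements, and put $S'=S\setminus\{0\}$. Then there are vectors*

$$u_i=y_ip_i-\sum_{j\in\mathcal N_i}f_{ij}p_j,\qquad i\in S', \tag{7}$$

*such that, with $u_0=p_0$ and $U=\operatorname{span}\{u_i\mid i\in S\}$:*

*(i) $\dim U=m-k$ and $p_0\in U$;*

*(ii) for each $i\in S'$ we have $y_i\ne0$, $p_i\notin U$, and the vectors $p_j$, $j\in\mathcal N_i$, span $E/U$.*

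**Proof.** If $S'$ is empty there is nothing to prove. Otherwise define an affine space $\mathcal A$ of coefficients $(y,f)$ as follows.

- If $0\in S$, let $\mathcal A$ be given by $y_i=1$ for all $i\in S'$.
- If $0\notin S$, let $\mathcal A$ be given by the linear equation $\sum_{i\in S}u_i=p_0$.

In both cases $p_0\in U$ at every point of $\mathcal A$.

Fix $i\in S'$. We will find a point of $\mathcal A$ at which $\dim U=m-k$ and (ii) holds for this $i$. These conditions follow from the nonvanishing of $y_i$ and of certain minors. Hence they hold wherever some polynomial $Q_i$, not identically zero on $\mathcal A$, is nonzero. The field is infinite, so $\prod_{i\in S'}Q_i$ is nonzero at some point of $\mathcal A$, and this proves the lemma.

The set $\mathcal N\setminus S'$ has at least $n-(m-k)\ge k$ nodes. Take a fan of $k$ paths from this set to $i$. Let $B$ be the set of their first nodes, and $J\subset\mathcal N_i$ the set of their next-to-last nodes. Both sets have $k$ elements, and all interior nodes of the paths lie in $S'$. By general position, $\{p_l\mid l\in S\cup B\}$ is a basis of $E$.

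We claim that some point of $\mathcal A$ has all $y_l\ne0$, and has $f_{lj}\ne0$ exactly when $(j,l)$ is an edge of the fan. If $0\in S$, put $f_{lj}=1$ on those edges. If $0\notin S$, write

$$p_0=\sum_{l\in S\cup B}\alpha_lp_l .$$

Every $\alpha_l$ is nonzero, since otherwise $p_0$ and $m-1$ of the other vectors would be dependent. Each fan node $j\ne i$ has exactly one outgoing fan edge; call its coefficient $f_j$. The equation $\sum_{l\in S}u_l=p_0$ then reads

$$f_j=-\alpha_j\ \ (j\in B),\qquad y_l=\alpha_l+f_l\ \ (l\text{ interior}),\qquad y_l=\alpha_l\ \ (\text{other }l\in S).$$

Choosing $f_l\notin\{0,-\alpha_l\}$ at the interior nodes proves the claim.

The fan has no directed cycle. So at this point, replacing $p_l$ by $u_l$ for $l\in S$ is a triangular change of basis with nonzero diagonal. Therefore $\dim U=m-k$, and $\{p_j\mid j\in B\}$ is a basis of $E/U$.

Modulo $U$, the vector at each interior node is a nonzero multiple of the vector at its predecessor. Hence $\{p_j\mid j\in J\}$ is also a basis of $E/U$. Finally, $y_ip_i\equiv\sum_{j\in J}f_{ij}p_j\not\equiv0$ modulo $U$, so $p_i\notin U$. ∎

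### 3.2 Proof of Theorem 1

We describe one step over an arbitrary field $\mathbf F$ in which $n\neq0$, since §4 needs this generality.

Let $E$ be an $m$-dimensional space of row vectors of length $n$. Suppose that $p_0=(1/n)\mathbf 1^T$ and $p_1,\dots,p_n$ are in general position in $E$, and that $p_i\mathbf 1=1$ for all $i$. Let $\mathcal G$ be $k$-connected, with $1\le k\le m-1$. Given $\xi^1,\dots,\xi^k\in\mathbf 1^\perp$ and numbers $r_{ij}^a$, define

$$\varphi(p)=(p\xi^1,\dots,p\xi^k)^T,\qquad q_i^a=\sum_{j\in\mathcal N_i}r_{ij}^a(p_j-p_i),\qquad M_i=\big[\varphi(q_i^1)\ \cdots\ \varphi(q_i^k)\big].$$

When $M_i$ is invertible, there is a unique $\theta\in\mathbf F^k$ for which

$$p_i^+=p_i+\sum_{a=1}^k\theta_aq_i^a\in\ker\varphi. \tag{8}$$

**Lemma 2** *There are at most $2^{n+2}$ nonzero polynomials in $(\xi,r)$, each of degree at most $2kn$, with the following property. If none of them vanishes, then every $M_i$ is invertible, $E^+=E\cap\ker\varphi$ has dimension $m-k$, and $p_0,p_1^+,\dots,p_n^+$ are in general position in $E^+$.*

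**Proof.** To show that a polynomial is nonzero we may pass to the algebraic closure of $\mathbf F$, which preserves general position. So we may assume that $\mathbf F$ is infinite. Note that every linear map $\varphi:E\to\mathbf F^k$ with $\varphi(p_0)=0$ arises from some $\xi^1,\dots,\xi^k\in\mathbf 1^\perp$.

We first show that $\det M_i$ is a nonzero polynomial. Node $i$ has $k$ distinct neighbors $j_1,\dots,j_k$. Choose $r$ so that $q_i^a=p_{j_a}-p_i$. These $k$ vectors are independent because $k+1\le m$. Their coordinates sum to zero and those of $p_0$ sum to one, so they remain independent when $p_0$ is added. Thus $\varphi$ can be chosen with $\varphi(p_0)=0$ and $M_i=I$.

Next, for $z_0,\dots,z_k\in E$ define

$$[z_0,\dots,z_k]=\sum_{a=0}^k(-1)^a\det\big(\varphi(z_b)\big)_{b\ne a}\;z_a .$$

This expression is multilinear and alternating, so it is unchanged when a multiple of $z_0$ is added to another argument. By Cramer's rule it lies in $\ker\varphi$. Put

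$$\tilde p_0=p_0,\qquad \tilde p_i=[p_i,q_i^1,\dots,q_i^k]=\Big[p_i,\ \sum_jr_{ij}^1p_j,\ \dots,\ \sum_jr_{ij}^kp_j\Big].$$

The entries of $\tilde p_i$ are polynomials of degree at most $2k$. When $M_i$ is invertible, $\tilde p_i=(\det M_i)\,p_i^+$.

Fix $S\subset\{0,\dots,n\}$ with $m-k$ elements. We exhibit $(\xi,r)$ for which the vectors $\tilde p_i$, $i\in S$, are independent. Take $u_i$ and $U$ from Lemma 1, and choose $\varphi$ with kernel $U$ in $E$. This is allowed because $p_0\in U$.

For $i\in S'$ set $r_{ij}^1=f_{ij}$ and $z_a=\sum_jr_{ij}^ap_j$. Then $\varphi(z_1)=y_i\varphi(p_i)\ne0$. By (ii), we can choose $r_{ij}^2,\dots,r_{ij}^k$ so that $\varphi(z_1),\dots,\varphi(z_k)$ is a basis of $\mathbf F^k$. The linear relation among $\varphi(p_i),\varphi(z_1),\dots,\varphi(z_k)$ is then unique up to scale, and it is $y_i\varphi(p_i)-\varphi(z_1)=0$. Hence $\tilde p_i$ is a nonzero multiple of $y_ip_i-z_1=u_i$. By (i), the $\tilde p_i$, $i\in S$, are independent.

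It follows that some maximal minor of $(\tilde p_i)_{i\in S}$ is a nonzero polynomial, of degree at most $2k(m-k)$. Take one such minor for each $S$, together with the $n$ polynomials $\det M_i$. If none of these vanishes, then $\varphi$ has rank $k$ on $E$, and every $m-k$ of the vectors $p_0,p_1^+,\dots,p_n^+$ are independent. ∎

We can now prove Theorem 1. Fix a sequence of $\kappa$-connected graphs and write $\xi^s=v^s(0)$.

By (3), $\xi^s=Lg^s$, where $L$ is a Laplacian of $\mathcal G(0)$ with zero column sums. Since $\mathcal G(0)$ is strongly connected, the matrix-tree theorem shows that $L$ has rank $n-1$. Thus the $\xi^s$ are independent, and each has a density on $\mathbf 1^\perp$. This is the only property of the probes that we use.

Let $p_i(t)$ be the $i$th row of $\Phi(t)$, so that $v_i^s(t)=p_i(t)\xi^s$ and $p_i(t)\mathbf 1=1$. Let

$$E(t)=\{p\mid p\xi^s=0\text{ for all }s\le\kappa t\}.$$

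We claim that for $t\le T-1$, with probability one, $E(t)$ has dimension $m=n-\kappa t$ and the vectors $p_0,p_1(t),\dots,p_n(t)$ are in general position in $E(t)$.

At $t=0$ these vectors are $(1/n)\mathbf 1^T$ and the unit vectors, so the claim holds. Suppose it holds at some $t\le T-2$. Then $\kappa\le m-1$. Both $E(t)$ and $\Phi(t)$ depend only on $\xi^1,\dots,\xi^{\kappa t}$ and the earlier numbers $r$. Conditioned on these, the next $\kappa$ probes and the current numbers $r$ have a joint density. So almost surely none of the polynomials in Lemma 2, with $k=\kappa$, vanishes. Equation (5) is exactly (8), and therefore $p_i(t+1)=p_i^+$. This proves the claim at $t+1$.

At $t=T-1$, put $k=m-1$, so that $1\le k\le\kappa$. Apply Lemma 2 to the first $k$ probes in $I(t)$ and the first $k$ directions. Almost surely $E^+$ is one-dimensional, so $p_0$ is its only element with coordinate sum one.

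Consequently, any $\theta$ that solves the first $k$ equations in (5) gives node $i$ the row $p_0$. Such a $\theta$ exists because $M_i$ is invertible. It solves the remaining equations too, since $p_0$ annihilates every probe. Thus (5) is solvable and $\Phi(T)=(1/n)\mathbf 1\mathbf 1^T$. Later steps change nothing, because $W(t)\mathbf 1=\mathbf 1$.

Finally, regard the numbers $r_{ij}^a$ as drawn in advance for all pairs and all times. There are only finitely many graph sequences of length $T$, so the union of their exceptional sets has probability zero. ∎

### 3.3 On convergence rate

The number of steps in Theorem 1 cannot be reduced. Negative weights are needed to attain it, and the framework of paracontracting matrices used in [24] cannot come close to it.

**Theorem 2**

*(a) For $n>\kappa$ there is a fixed undirected $\kappa$-connected graph on which no weights achieve (6) at a time $t<\lceil(n-1)/\kappa\rceil$.*

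*(b) On the fixed directed cycle with an odd number $n\ge3$ of nodes, no nonnegative weights achieve (6) at time $n-1$.*

*(c) Let $K\ge1$, $n>\pi\sqrt K$, and $x_i(0)=\cos(\pi(i-1/2)/n)$, which has average zero. Let $\mathcal G(t)$ be an undirected path that visits the nodes in nonincreasing order of $x_i(t)$. If every $W(t)$ has row and column sums one and entries of absolute value at most $K$, then*

$$\|x(t)\|_2\ge\big(1-K\pi^2/n^2\big)^t\,\|x(0)\|_2 . \tag{9}$$

Part (c) applies with $K=1$ to every $W$ that satisfies $W\mathbf 1=\mathbf 1$ and is paracontracting in the Euclidean norm. Indeed, such a matrix has $\|W\|_2\le1$, which bounds its entries and forces $W^T\mathbf 1=\mathbf 1$. The weights in (c) may be chosen centrally, and may depend on the values and on all past graphs. The obstruction in (b) is close to one found in [8], and (c) is in the spirit of [19].

**Proof.** (a) Join $i$ and $j$ when $0<|i-j|\le\kappa$. This graph is $\kappa$-connected, and $\Phi_{1n}(t)=0$ as long as $\kappa t<n-1$.

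(b) The only way to go from node $j$ to its predecessor on the cycle in $n-1$ steps is to move forward at every step. If (6) holds at time $n-1$, then every edge weight at times $0,\dots,n-2$ is therefore positive. For odd $n$, $\det W(t)$ is the product of the self-weights plus the product of the edge weights, and so it is positive. Then $\Phi(n-1)$ is invertible, which contradicts (6).

(c) Fix $t$ and number the nodes along the path. Comparing the sum of the first $k$ rows of $W(t)$ with the sum of its first $k$ columns gives $W_{k,k+1}=W_{k+1,k}$. Hence the step lowers $x_1+\dots+x_k$ by $W_{k,k+1}(x_k-x_{k+1})$.

Let $\sigma_k(t)$ be the sum of the $k$ largest entries of $x(t)$, so that $\sigma_0=\sigma_n=0$. We obtain

$$\sigma_k(t+1)\ge\sigma_k(t)-K\big(2\sigma_k(t)-\sigma_{k-1}(t)-\sigma_{k+1}(t)\big).$$

Put $\Psi(t)=\sum_k\sin(\pi k/n)\,\sigma_k(t)$. Summation by parts gives

$$\Psi(t+1)\ge\big(1-K(2-2\cos(\pi/n))\big)\Psi(t)\ge(1-K\pi^2/n^2)\,\Psi(t).$$

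Summing the sines shows that $2\sin(\pi/2n)\,\Psi(t)$ is the inner product of $x(0)$ with the nonincreasing rearrangement of $x(t)$. This inner product equals $\|x(0)\|_2^2$ at $t=0$, and is always at most $\|x(0)\|_2\|x(t)\|_2$. The bound (9) follows. ∎

## 4 Intermittent links and finite precision

In this section $\kappa=1$ and $n$ is known.

The sum over neighbors in (4) can be accumulated one message at a time. Node $i$ keeps its value and probes frozen. For each message that arrives from a node $j$, it draws a fresh standard normal $r$ and adds $r(x_j-x_i)$ and $r(v_j^s-v_i^s)$ to running sums. When it decides to finish the step, it solves (5) using these sums. This takes two registers of $d$ numbers each, in addition to the auxiliary data.

**Corollary 1** *Suppose that the nodes initially hold $n-1$ independent probes, each with a density on $\mathbf 1^\perp$. In each of the following cases there is a two-register algorithm that, in exact arithmetic and with probability one, gives every node the exact average.*

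*(a) Time is divided into known windows of $B$ steps, and messages may be lost or delayed. In each window, the pairs $(j,i)$ for which some message of $j$ is both sent and delivered to $i$ within the window form a strongly connected graph. Then $(n-1)B$ steps suffice, and this is optimal.*

*(b) The nodes have labels $1,\dots,n$, there are no delays, and the union of the graphs that occur infinitely often is strongly connected. Then finitely many steps suffice, if each message also carries a counter and a table of $n^2$ bits.*

For undirected graphs, the connectivity hypothesis in (b) is exactly that of [24].

**Proof.** (a) Tag each message with its window, discard late messages, and finish one elimination step at the end of each window. Each coefficient $r_{ij}$ is now a sum of independent normal numbers, so it still has a density, and the proof of Theorem 1 applies. A path whose edges are present only in the last step of each window shows optimality.

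(b) Each node keeps a stage number and a table of edges, and includes both in its messages. When node $i$ hears from a node $j$ in the same stage, it accumulates the message, records $(j,i)$, and merges the table of $j$ into its own. Node $i$ finishes its stage, and clears its table, when the table is strongly connected or when it hears from a node in a later stage. After finishing $n-1$ stages it keeps its value and continues to announce its stage number.

The first node to finish a given stage does so because of its table. Hence the edges recorded in that stage form a strongly connected graph, and the stage is one step of (4) on that graph. These graphs do not depend on the random numbers.

It remains to show that every stage is finished. Suppose that all nodes have reached a stage and none ever finishes it. Then every edge that occurs infinitely often is eventually recorded and enters every table, which is a contradiction. Once the set of nodes that have finished is nonempty, the infinitely occurring edges enlarge it until it contains every node. The proof of Theorem 1 now applies to the graphs of the stages. ∎

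We have no bound on the size of the real weights, so rounding errors may be amplified. For fixed-point data this can be avoided by computing modulo a prime.

**Corollary 2** *Let each node hold $d$ integers in $[0,2^b)$, and let $0<\delta<1$. On any sequence of strongly connected graphs that is fixed in advance, with initial out-degrees known, all nodes obtain the exact vector sum after $n-1$ steps with probability at least $1-\delta$. Messages and memory use*

$$O\big(d(b+\log n)+n(n\log n+b+\log(1/\delta))\big)\ \text{bits.}$$

**Proof.** Let $w=b+\lceil\log_2n\rceil$, and let $\ell$ be the least multiple of $w$ with $2^\ell\ge8n^2(2n)^n/\delta$. Choose a prime $P$ between $2^\ell$ and $2^{\ell+1}$. Pack the inputs into elements of $\mathbf F_P$, as $\ell/w$ digits of $w$ bits each. Adding $n$ such elements produces no carry between digits and no reduction modulo $P$.

Run (3) and (4) over $\mathbf F_P$, with $\bar n=n$ and uniformly random $g$ and $r$. A principal minor of $L$ of order $n-1$ counts rooted spanning trees, so it lies between $1$ and $n^n<P$. Hence $L$ has rank $n-1$ modulo $P$, and the probes are independent and uniform on $\mathbf 1^\perp$.

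By the Schwartz–Zippel lemma [20], a nonzero polynomial of degree $D$ vanishes at a uniformly random point with probability at most $D/P$. By Lemma 2, the induction in §3.2 therefore fails with probability at most $(n-1)\,2^{n+2}\,2n/P\le\delta$. If it succeeds, each node multiplies its final value by $n$ and reads off the digits.

A node stores and sends $O(dw/\ell+n)$ field elements of $\ell+1$ bits each, which gives the stated bound. ∎

## 5 Concluding remarks

The suggestion in [24] that negative weights might help on time-varying graphs has a two-part answer. Among paracontracting weights in the Euclidean norm, chosen online, they cannot improve the quadratic worst-case order. Without that restriction they give exact averaging in precisely the worst-case time needed to broadcast one value, for every known level of connectivity.

The elimination weights do not rely on conserving the sum. The probes undergo the same operations as the data, and so they record how far each node is from the average. This is why directed links, losses and bounded delays cause little extra difficulty.

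Three questions remain. We do not know how many auxiliary numbers are needed to finish in exactly $n-1$ steps. We do not know whether the real weights can be chosen so that all partial products are polynomially bounded in $n$. Finally, Corollary 1 uses a second register, and we do not know whether the optimal time $(n-1)B$ can be attained with only one.

## References

[1] J. Bang-Jensen and G. Gutin. *Digraphs: Theory, Algorithms and Applications*. Springer, second edition, 2009.

[2] C. Brezinski. A general extrapolation algorithm. *Numerische Mathematik*, 35:175–187, 1980.

[3] G. Di Luna and G. Viglietta. Computing in anonymous dynamic networks is linear. In *Proceedings of FOCS*, 2022.

[4] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.

[5] B. Haeupler and D. Karger. Faster information dissemination in dynamic networks via network coding. In *Proceedings of PODC*, 2011.

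[6] T. Håvie. Generalized Neville type extrapolation schemes. *BIT*, 19:204–213, 1979.

[7] J. Hendrickx, R. Jungers, A. Olshevsky, and G. Vankeerberghen. Graph diameter, eigenvalues, and minimum-time consensus. *Automatica*, 50:635–640, 2014.

[8] J. Hendrickx, G. Shi, and K. Johansson. Finite-time consensus using stochastic matrices with positive diagonals. *IEEE Transactions on Automatic Control*, 60:1070–1073, 2015.

[9] T. Ho, M. Médard, R. Koetter, D. Karger, M. Effros, J. Shi, and B. Leong. A random linear network coding approach to multicast. *IEEE Transactions on Information Theory*, 52:4413–4430, 2006.

[10] S. Kar, M. Püschel, and J. Moura. Finite-time in-network computation of linear transforms. arXiv:2104.01502, 2021.

[11] D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In *Proceedings of FOCS*, 2003.

[12] F. Kuhn, N. Lynch, and R. Oshman. Distributed computation in dynamic networks. In *Proceedings of STOC*, 2010.

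[13] N. Linial, L. Lovász, and A. Wigderson. Rubber bands, convex embeddings and graph connectivity. *Combinatorica*, 8:91–102, 1988.

[14] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, pages 45–86. Academic Press, 1977.

[15] A. Nedić and A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Transactions on Automatic Control*, 60:601–615, 2015.

[16] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 54:2506–2517, 2009.

[17] A. Nedić, A. Olshevsky, and M. Rabbat. Network topology and communication-computation tradeoffs in decentralized optimization. *Proceedings of the IEEE*, 106:953–976, 2018.

[18] A. Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. *SIAM Journal on Control and Optimization*, 55:3990–4014, 2017.

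[19] A. Olshevsky and J. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.

[20] J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27:701–717, 1980.

[21] G. Shi, B. Li, M. Johansson, and K. Johansson. Finite-time convergent gossiping. *IEEE/ACM Transactions on Networking*, 24:2782–2794, 2016.

[22] S. Sundaram and C. Hadjicostis. Finite-time distributed consensus in graphs with time-invariant topologies. In *Proceedings of the American Control Conference*, 2007.

[23] L. Xiao and S. Boyd. Fast linear iterations for distributed averaging. *Systems and Control Letters*, 53:65–78, 2004.

[24] L. Xiao, S. Boyd, and S. Lall. Distributed average consensus with time-varying Metropolis weights. Manuscript, 2006.
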